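# A One-Inequality Proof of the Validity of Privileged Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Feldman and Romano's coverage theorem for privileged conformal prediction, a method for calibrating prediction sets on corrupted data. The original proof combines the weighted conformal theorem, two lemmas on quantiles, and a union bound. Ours uses none of these. We read one deterministic inequality off the uncovered sample with the lowest score, and take its expectation. This also raises the guarantee from $1-\alpha$ to $(1-\beta)(1-\alpha+\beta)$, which is the best possible constant. For i.i.d. data, our assumptions are exactly the original ones. For dependent exchangeable data, we read the conditional independence assumption jointly across samples, and show by example that the theorem is false if it is imposed on each sample separately.

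## 1 Introduction

### 1.1 Motivation

Conformal prediction [1] turns a fitted model into prediction sets with a prescribed coverage rate, provided that the calibration and test data are exchangeable. Missing or noisy variables destroy this symmetry. Feldman and Romano [2] showed that coverage can be recovered when the corruptions are explained by *privileged information* (PI), that is, by features recorded during training but not at test time. Their method, *privileged conformal prediction* (PCP), sets its threshold to a quantile of weighted quantiles, and their analysis handles the two layers separately. We show that it is easier to handle them together.

### 1.2 Problem setup

Let $D_j=(X_j(0),X_j(1),Y_j(0),Y_j(1),Z_j,M_j)$, for $j=1,\dots,n+1$, be exchangeable samples. Here $(X_j(0),Y_j(0))$ is the clean feature–response pair, $(X_j(1),Y_j(1))$ is its corrupted version, $Z_j$ is the PI, and $M_j\in\{0,1\}$ indicates a corruption. For $j\le n$ we observe $(X_j(M_j),Y_j(M_j),Z_j,M_j)$. Of the last sample we observe only $X^{\rm test}=X_{n+1}(0)$. We want a set that contains $Y^{\rm test}=Y_{n+1}(0)$ with probability at least $1-\alpha$.

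Write $\pi(z)=\mathbb P(M=0\mid Z=z)$. As in [2], we assume that $\pi$ is known and that $P_Z\ll P_{Z\mid M=0}$. The set $\{\pi=0\}$ is null under $P_{Z\mid M=0}$, so $\pi(Z_j)>0$ almost surely.

The key assumption of [2] is $(X(0),Y(0))\perp\!\!\!\perp M\mid Z$. To state it for a whole dataset, let $\mathcal G_j$ be the $\sigma$-field generated by $(X_j(0),Y_j(0),Z_j)$ and the other samples $(D_l)_{l\ne j}$. We require

$$
\mathbb P(M_j=0\mid\mathcal G_j)=\pi(Z_j)\qquad\text{for every } j. \tag{1}
$$

**Example 1 (I.i.d. samples).** The other samples are independent of $D_j$, so they drop out of the conditioning. Hence (1) is equivalent to $(X(0),Y(0))\perp\!\!\!\perp M\mid Z$.

**Example 2 (Dependent samples).** Draw the features, responses and PI from any exchangeable law, for instance without replacement from a finite population. Then corrupt each sample independently, with probability $1-\pi(Z_j)$. Condition (1) holds.

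Section 3.3 explains why dependent data need a joint condition of this kind.

### 1.3 Our contribution

Our main contribution is a proof of the PCP coverage theorem [2, Theorem 1] that uses only the definition of a quantile, the tower property, and symmetry. It occupies Appendix A.1 and relies on no lemma or outside result. It covers every sample size, every score function and every $\beta\in(0,\alpha)$, and it allows ties and unbounded weights. It also gives a better constant, which we show to be sharp. The propositions in this paper concern the assumptions and the sharpness of the theorem, and its proof does not use them.

## 2 Background and related work

### 2.1 Weighted conformal prediction

Split $\{1,\dots,n\}$ into a training set $\mathcal I_1$ and a calibration set $\mathcal I_2$, and fit a model $\hat f$ on $\mathcal I_1$. The split and any randomness in the fitting are independent of the data, so we treat them as fixed. Let $J=\mathcal I_2\cup\{n+1\}$ and $N=|J|$. Given a real-valued score function $\mathcal S$, define for $j\in J$

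$$
S_j=\mathcal S(X_j(0),Y_j(0);\hat f),\qquad w_j=\frac1{\pi(Z_j)},\qquad v_j=(1-M_j)\,w_j .
$$

For a level $\lambda\in(0,1)$, set

$$
Q_i=\mathrm{Quantile}\left(\lambda;\ \frac{\sum_{j\in\mathcal I_2}v_j\delta_{S_j}+w_i\delta_\infty}{\sum_{j\in\mathcal I_2}v_j+w_i}\right), \tag{2}
$$

where $\mathrm{Quantile}(\lambda;\mu)$ is the least $t\in(-\infty,\infty]$ with $\mu((-\infty,t])\ge\lambda$. Corrupted samples have $v_j=0$, so (2) involves only observed scores. The weights in [2] carry an extra factor $\mathbb P(M=0)$, which cancels in (2).

Weighted conformal prediction (WCP) [3] would use the threshold $Q_{n+1}$. This cannot be computed, because $Z_{n+1}$ is hidden.

### 2.2 Privileged conformal prediction

PCP fixes $\beta\in(0,\alpha)$, takes $\lambda=1-\alpha+\beta$, and replaces $Q_{n+1}$ by the $(1-\beta)$-quantile of $\frac1N\big(\sum_{i\in\mathcal I_2}\delta_{Q_i}+\delta_\infty\big)$. Equivalently, with $r=\lceil(1-\beta)N\rceil$,

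$$
Q^{\rm PCP}=\text{the $r$-th smallest of the $N$ values }(Q_i)_{i\in\mathcal I_2},\ \infty . \tag{3}
$$

Its output is $C^{\rm PCP}(x)=\{y:\mathcal S(x,y;\hat f)\le Q^{\rm PCP}\}$. We call the $Q_i$ the *inner thresholds*.

### 2.3 Additional related work

The closest work is [2], which contains the only earlier proof of the theorem that we know. Feldman, Bates and Romano [4] restate the guarantee and study inaccurate weights. Barnatchez et al. [5] use semiparametric methods for a related problem, in which confounders are unavailable at test time.

The ingredients of our argument are classical. Weighting an inclusion indicator by its inverse probability is due to Horvitz and Thompson [6]. Letting each sample play the test point and counting the failures is standard in conformal prediction [1, 7]. Harrison [8] proved the validity of importance-weighted p-values by combining a deterministic weighted count with a change of measure, and his argument is the nearest ancestor of ours. A change of measure also proves the WCP theorem; see [9] for a recent account. What we add is inequality (4) below, which handles both quantiles of PCP and the random set of clean samples at once.

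## 3 Proposed proof

### 3.1 The earlier approach: comparison with an oracle

The proof in [2] compares $Q^{\rm PCP}$ with the unavailable $Q_{n+1}$, in four stages.

1. A lemma shows that (2) is monotone in $w_i$. This turns the quantile of thresholds in (3) into a threshold evaluated at a quantile of weights.
2. The conformal quantile lemma shows that this quantile is at least $w_{n+1}$ with probability at least $1-\beta$.
3. The clean calibration samples and the test sample are identified as a covariate shift problem, and the WCP theorem is applied to $Q_{n+1}$.
4. A union bound combines the two failure events.

Much of the work lies in the third stage. Written out, it requires conditioning on which samples are clean, computing a likelihood ratio, and proving the WCP theorem. A short proof of that theorem, in the style of [8, 9], leaves all the other steps in place.

### 3.2 Our main proposal: a single weighted count

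We do not use the oracle threshold, and we do not condition on which samples are clean. For each $j\in J$, we run PCP with the same model $\hat f$, calibration set $J\setminus\{j\}$ and test sample $j$. Let $C_j$ be the indicator that this run covers $Y_j(0)$. Thus $C_{n+1}$ indicates the event of interest. Let $\tau$ be the $r$-th smallest of the weights $(w_j)_{j\in J}$. We will show that, for every dataset,

$$
\boxed{\ \sum_{j\in J}v_j\,C_j\ \ge\ \lambda\sum_{j\in J}v_j\,\mathbb 1\{w_j\le\tau\}.\ } \tag{4}
$$

Taking expectations erases each factor $v_j$ and gives the theorem.

**Theorem 1.** *Assume that $D_1,\dots,D_{n+1}$ are exchangeable, that the conditional independence (1) holds, and that $P_Z\ll P_{Z\mid M=0}$. For all $0<\beta<\alpha<1$,*

$$
\mathbb P\big(Y^{\rm test}\in C^{\rm PCP}(X^{\rm test})\big)\ \ge\ (1-\beta)(1-\alpha+\beta)\ =\ 1-\alpha+\beta(\alpha-\beta)\ >\ 1-\alpha .
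$$

Appendix A.1 contains the complete proof. Feldman and Romano identify the main obstacle as the non-exchangeability of the thresholds $(Q_i)_{i\in J}$. That obstacle does not arise here, because we rerun the whole procedure for each $j$, which makes the $C_j$ exchangeable by construction.

### 3.3 The independence assumption for dependent data

The statement in [2] assumes exchangeability and writes the conditional independence without sample indices. If this is read as a condition on one sample at a time, the conclusion can fail.

**Proposition 1.** *There are exchangeable samples with $P_Z=P_{Z\mid M=0}$ and $(X_j(0),Y_j(0))\perp\!\!\!\perp M_j\mid Z_j$ for every $j$, on which PCP with $\alpha=0.1$ and $\beta=0.05$ has coverage at most $7/8$.*

Appendix A.2 gives the construction. Some joint assumption is therefore unavoidable. The original proof makes one implicitly in its third stage, since the WCP theorem requires independent samples or, more generally, weighted exchangeability [3].

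The next result records what holds without (1). Part (a) applies to all exchangeable data. Part (b) covers the reading in which the property needed by WCP is assumed outright, so no case reached by the original argument is lost.

**Proposition 2.** *Assume that the samples are exchangeable and that $P_Z\ll P_{Z\mid M=0}$.*

*(a) The coverage of PCP is at least $(1-\beta)(1-\alpha+\beta)-\Delta$, where*

$$
\Delta=\mathbb E\left|\frac{\mathbb P(M_{n+1}=0\mid\mathcal G_{n+1})}{\pi(Z_{n+1})}-1\right| .
$$

*(b) Let $B=\{j\in\mathcal I_2:M_j=0\}\cup\{n+1\}$. Suppose that, given the multiset $\{(S_j,w_j)\}_{j\in B}$, the test pair is distributed over its elements with probabilities proportional to their weights. Then the coverage is at least $1-\alpha$.*

Both parts are proved in Appendix A.3. Part (a) is analogous to the bound of Lei and Candès [10] for WCP with misspecified weights. Part (b) keeps the union bound of [2].

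## 4 Applications

### 4.1 A lower inner level

The proof of Theorem 1 gives coverage at least $(1-\beta)\lambda$ for every $\lambda\in(0,1)$. Coverage $1-\alpha$ is therefore guaranteed already at

$$
\lambda=\frac{1-\alpha}{1-\beta}<1-\alpha+\beta .
$$

The resulting sets are contained in the original ones. The gain is modest, since $\beta(\alpha-\beta)\le\alpha^2/4$.

### 4.2 The worst-case coverage of PCP

No better bound in terms of $\alpha$ and $\beta$ alone is possible, as we show in Appendix A.4.

**Proposition 3.** *Fix $0<\beta<\alpha<1$. Over all sample sizes, score functions and i.i.d. models satisfying the assumptions of Theorem 1, the infimum of the coverage of PCP equals $(1-\beta)(1-\alpha+\beta)$.*

## 5 Discussion and impact statement

The validity of PCP follows from the expectation of one deterministic inequality, which shows that the levels of its two quantiles multiply. Like the original theorem, our result needs the true corruption probabilities and concerns marginal coverage only. We have not treated the jackknife+ variant of PCP [2, Theorem 2], and it would be interesting to find a similar count for it. For practice, Proposition 1 is a caution: a hidden factor that affects the corruption of all samples can invalidate the guarantee, even when each sample satisfies the independence assumption on its own.

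## A Theoretical results

Sums range over $J$ unless stated otherwise.

### A.1 Proof of Theorem 1

*Proof.* We first prove (4). It is clear if every $C_j$ equals $1$. Otherwise, let $k$ have the lowest score among the samples with $C_k=0$, and consider the run with test sample $k$. By (3), at least $r$ of its inner thresholds are strictly below $S_k$. At most $r-1$ weights are strictly below $\tau$, so one of these thresholds has an index $i$ with $w_i\ge\tau$. Then

$$
\sum_j v_jC_j\ \ge\sum_{j:\,S_j<S_k}v_j\ \ge\ \lambda\Big(\sum_{j\ne k}v_j+w_i\Big)\ \ge\ \lambda\sum_j v_j\mathbb 1\{w_j\le\tau\}. \tag{5}
$$

The first inequality holds by the choice of $k$. The second holds because the $i$-th inner threshold, which is the $\lambda$-quantile (2) computed on $J\setminus\{k\}$, is strictly below $S_k$. The third holds because $w_i\ge\tau\ge v_k\mathbb 1\{w_k\le\tau\}$.

We now take expectations. The run with test sample $j$ uses only $(X_j(0),Y_j(0))$ and the other samples, and the weights depend only on the PI. So $C_j$ and $\mathbb 1\{w_j\le\tau\}$ are $\mathcal G_j$-measurable, while $\mathbb E[v_j\mid\mathcal G_j]=1$ by (1). By the tower property, (4) gives

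$$
\sum_j\mathbb E[C_j]\ \ge\ \lambda\,\mathbb E\sum_j\mathbb 1\{w_j\le\tau\}\ \ge\ \lambda r\ \ge\ \lambda(1-\beta)N .
$$

Permuting the samples in $J$ leaves $\hat f$ unchanged and permutes the $C_j$. By exchangeability, the left side equals $N\,\mathbb E[C_{n+1}]$. Dividing by $N$ completes the proof. ∎

### A.2 Proof of Proposition 1

*Proof.* Let $\Theta,Z_1,\dots,Z_{n+1}$ be independent fair bits. Take constant features, and set

$$
Y_j(0)=Z_j,\qquad Y_j(1)=0,\qquad M_j=\mathbb 1\{Z_j=\Theta\},\qquad \mathcal S(x,y;\hat f)=|y| .
$$

The samples are i.i.d. given $\Theta$, hence exchangeable. The clean pair is a function of $Z_j$, so the stated conditional independence holds. Also $\pi\equiv1/2$, so $P_Z=P_{Z\mid M=0}$ and all weights are equal.

Take $|\mathcal I_2|=37$. Then $r=37$ and $\lambda=19/20$. Let $K$ count the calibration samples with $Z_j=0$. The events $\{\Theta=1\}$, $\{K\ge19\}$ and $\{Z_{n+1}=1\}$ are independent, and each has probability $1/2$. When all three occur, there are $K$ clean calibration samples, all with score $0$, and $K/(K+1)\ge\lambda$. Every inner threshold is then $0$, so $Q^{\rm PCP}=0<1=S_{n+1}$. Hence PCP fails with probability at least $1/8$. ∎

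### A.3 Proof of Proposition 2

*Proof.* (a) Put $\rho_j=\mathbb E[v_j\mid\mathcal G_j]$ and $H_j=C_j-\lambda\mathbb 1\{w_j\le\tau\}$. Then $H_j$ is $\mathcal G_j$-measurable with $|H_j|\le1$, and $\mathbb E|\rho_j-1|=\Delta$ by exchangeability. Inequality (4) is deterministic, so it still holds, and

$$
0\le\sum_j\mathbb E[\rho_jH_j]\le\sum_j\mathbb E[H_j]+N\Delta\le N\big(\mathbb E[C_{n+1}]-\lambda(1-\beta)+\Delta\big).
$$

(b) Call $k\in B$ *extreme* if $\sum_{j\in B:\,S_j<S_k}w_j\ge\lambda\sum_{j\in B}w_j$. If extreme samples exist, then the samples of $B$ scoring below all of them carry at least a fraction $\lambda$ of the weight. Hence the test sample is extreme with probability at most $1-\lambda=\alpha-\beta$.

The middle inequality of (5) holds for any uncovered $k$, with some $w_i\ge\tau$. Taking $k=n+1$ shows that an uncovered test sample is extreme unless $w_{n+1}>\tau$. At most $N-r\le\beta N$ weights exceed $\tau$, so by exchangeability this exception has probability at most $\beta$. The two probabilities sum to at most $\alpha$. ∎

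### A.4 Proof of Proposition 3

*Proof.* Theorem 1 gives the lower bound. For the upper bound, fix $b\in(0,\beta)$ and let $m=|\mathcal I_2|\to\infty$. Draw $Z\sim\mathrm{Bernoulli}(b)$ and $U\sim\mathrm{Uniform}(0,1)$ independently. Take constant features, $Y(0)=U+2Z$, $Y(1)=0$ and the score $|y|$. Given $(Z,U)$, let the sample be clean with probability $\pi(Z)$, where $\pi(0)=1$ and $\pi(1)=m^{-2}$. Independent copies satisfy the assumptions of Theorem 1.

Let $K$ count the calibration samples with $Z_j=0$. Since $1-b>1-\beta$, we have $K\ge r$ with probability tending to one. With probability at least $1-1/m$, no calibration sample with $Z_j=1$ is clean. On these two events, and for large $m$, the $K$ inner thresholds with $Z_i=0$ all equal the $\lceil\lambda(K+1)\rceil$-th smallest of $K$ uniform scores. This order statistic tends to $\lambda$ in probability, and by (3) it bounds $Q^{\rm PCP}$ from above. Therefore

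$$
\limsup_{m\to\infty}\ \mathbb P\big(S_{n+1}\le Q^{\rm PCP}\big)\le\mathbb P(U+2Z\le\lambda)=(1-b)\lambda .
$$

Letting $b\uparrow\beta$ completes the proof. ∎
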